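# Optimal couplings between levels for stochastic gradient Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel Monte Carlo (MLMC) method of Giles, Majka, Szpruch, Vollmer and Zygalakis for Stochastic Gradient Langevin Dynamics (SGLD) drives its fine and coarse paths with the same Gaussian increments. This leaves them at a mean square distance of order $h$. We ask how close the paths can be brought without this convention, if both must keep their exact laws and only stochastic gradients are available. We give an explicit coupling that costs one extra stochastic gradient per coarse step and achieves $\mathcal O(h^{\min(2,p-1)})$ when the gradient noise has a bounded $p$-th moment. No coupling has a better exponent. The construction looks ahead in time, and this is necessary: the best exponent is $\min(2,p/2)$ for adapted couplings, and $1$ for couplings with shared Gaussian increments. As a consequence, the bias of SGLD in the $2$-Wasserstein distance is $\mathcal O(h)$ under three moments, where four were previously required. The number three cannot be lowered.

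## 1 Introduction

Let $\pi(dx)\propto e^{U(x)}dx$ be a probability measure on $\mathbb R^d$ with $U$ strongly concave, and suppose that we wish to compute $\pi(g)=\int g\,d\pi$. In many applications $\nabla U(x)$ is accessible only through an unbiased estimator $b(x,\tau)$, where $\tau$ is, for instance, a random minibatch of data. SGLD [19] is the resulting discretisation of the Langevin equation,
$$y_{k+1}=y_k+h\,b(y_k,\tau_k^c)+\sqrt{2h}\,\eta_k, \tag{1}$$
with independent copies $\tau_k^c$ of $\tau$ and independent standard Gaussian vectors $\eta_k$.

Giles, Majka, Szpruch, Vollmer and Zygalakis [7] combine (1) with MLMC [6]. They couple it to a chain $x$ with step $h/2$ that is started earlier and then uses the same Brownian path. The efficiency of the method depends on the exponent $\beta$ in $\mathbb E|x-y|^2=\mathcal O(h^\beta)$. They obtain $\beta=1$, compared with $\beta=2$ for exact gradients, and hence the complexity $\mathcal O(\varepsilon^{-2}|\log\varepsilon|^3)$ for root mean square error $\varepsilon$. They propose three couplings of the minibatches and leave the optimal choice open.

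We ask a wider question. *If the Gaussian increments of one level may depend on the minibatches of the other, what is the largest possible $\beta$, and can it be reached by an algorithm that knows neither $\nabla U$ nor the law of the noise?*

Later multilevel methods take other routes. The antithetic estimators of [8, 12] compare one path with an average over two others. Under smoothness and fourth moment conditions this gives complexity $\mathcal O(\varepsilon^{-2})$ [12], but it does not bring the individual paths closer. Non-concave potentials are treated in [11], with independent minibatches. One can also replace SGLD by a more accurate sampler [2, 21].

The work closest to ours concerns the bias of SGLD. Das, Nagaraj and Raj [4] exploited the fact that the Gaussian increment hides much of the gradient noise. Paulin and Whalley [15, 16] quantified this with Gaussian convolution inequalities; see also [20, 22]. Theorem 1 of [16] bounds the $2$-Wasserstein bias by $\mathcal O(h)$ under a fourth moment and by $\mathcal O(h^{1/2})$ under a second moment, with explicit constants. Its proof uses, at each step, an optimal transport plan in $\mathbb R^d$ that depends on the full law of the noise. Such a plan is not available to a simulation.

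Our construction avoids that law. Let the coarse path use one of the two fine minibatches, chosen by a fair sign. Given the two minibatches, the discrepancy between the levels is this sign times a vector that we can compute. An explicit one-dimensional map then absorbs it into the Gaussian increments. A large discrepancy is absorbed into a window of future increments, of length proportional to its size.

The pairing of minibatches comes from the antithetic method. Quantile transforms of block sums go back to Komlós, Major and Tusnády [9], whose theory was applied to SDEs by Davie [5]. Successive law-preserving updates of a Gaussian vector along given directions appear in discrepancy theory [10].

Our results are as follows.

1. We give an exact coupling of SGLD with steps $h$ and $h/2$. It uses four stochastic gradients per coarse step, where [7] uses three.
2. For noise with a bounded $p$-th moment, $p\ge2$, we determine the best exponent that can be guaranteed in each of three classes of couplings. Versions of our algorithm attain all three.

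   | Class of couplings | Optimal $\beta$ |
   |---|---|
   | shared Gaussian increments | $1$ |
   | adapted (in particular, Markovian) | $\min(2,p/2)$ |
   | unrestricted | $\min(2,p-1)$ |

3. With the new coupling, the estimator of [7] has complexity $\mathcal O(\varepsilon^{-2})$ for every $p>2$ and every Lipschitz $g$.
4. The $2$-Wasserstein bias of SGLD is $\mathcal O(h^{\min(1,(p-1)/2)})$, and this exponent is sharp.

Section 2 contains the assumptions and three preliminary estimates. Section 3 gives the algorithm and a general error bound, which Section 4 applies to two choices of windows. Section 5 treats complexity and bias, and Section 6 proves the lower bounds.

## 2 Preliminaries

### 2.1 Assumptions

We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector, $\|\cdot\|=\|\cdot\|_2$, and $\mathcal W_2$ for the $2$-Wasserstein distance. Throughout, $\mathbb E\,b(x,\tau)=\nabla U(x)$ and $p\ge2$. We use the following conditions, for all $x,y\in\mathbb R^d$.

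- **A1.** $\langle\nabla U(x)-\nabla U(y),x-y\rangle\le-m|x-y|^2$, with $m>0$.
- **A2.** $\|b(x,\tau)-b(y,\tau)\|\le L|x-y|$.
- **A3.** $U\in C^2$ and $\nabla^2U$ is Lipschitz.
- **M$_p$.** $\|b(x,\tau)-\nabla U(x)\|_p\le\sigma(1+|x|)$.
- **M$_p^*$.** $\|b(x,\tau)-\nabla U(x)\|_p\le\sigma$.

By A1 and A2, $\nabla U$ is $L$-Lipschitz and $m\le L$. Condition A3 corresponds to the assumption under which [7] obtains $\beta=2$ with exact gradients. The Bayesian models in [7, Section 5.1] satisfy A1, A2 and M$_p$ for every $p$. For them, a bound under a given $p$ is uniform over data sets with the same constants, however large their higher empirical moments are.

Unless stated otherwise, chains start from a fixed point $x_*$. Constants $C$ may depend on $x_*$, $d$, $p$, $|\nabla U(0)|$ and the constants above, but not on $h$ or on time. Step sizes are at most $h_*\le\min(1/2,m/(2L^2))$, where $h_*$ is small enough for the next lemma.

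**Lemma 2.1 (Integrability).** *Under A1, A2 and M$_p$, the chain (1) satisfies $\sup_k\mathbb E|y_k|^p\le C$.*

*Proof.* Write a step from $y$ as $v+w$, where $v=y+h\nabla U(y)$. Then $|v|\le(1-mh/2)|y|+h|\nabla U(0)|$. The vector $w$ is centred, and $\mathbb E|w|^s\le C(h^{s/2}+h^s|y|^s)$ for $s\in\{2,p\}$. Taylor's formula and Young's inequality give, for small $h$,
$$\mathbb E|v+w|^p\le|v|^p+C\big(|v|^{p-2}\mathbb E|w|^2+\mathbb E|w|^p\big)\le(1-mh/4)|y|^p+Ch .$$
Iterating proves the claim. ∎

### 2.2 Fine and coarse paths

Let $K=1/h$ be an integer. The coarse path is (1), and the fine path is
$$\begin{aligned}x_{k+1/2}&=x_k+\tfrac h2\,b(x_k,\tau_k^+)+\sqrt{h/2}\,(\xi_k+\xi_k'),\\ x_{k+1}&=x_{k+1/2}+\tfrac h2\,b(x_{k+1/2},\tau_k^-)+\sqrt{h/2}\,(\xi_k-\xi_k').\end{aligned}\tag{2}$$
This is SGLD with step $h/2$ when the copies $\tau_k^\pm$ of $\tau$ and the standard Gaussian vectors $\xi_k,\xi_k'$ are all independent. As in [7], the fine path may first run alone for any length of time. The index $k=0$ marks the start of the joint evolution.

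**Definition 2.2.** A coupling of (1) and (2) is *synchronous* if $\eta_k=\xi_k$ for all $k\ge0$, with no restriction on how the minibatches are coupled. It is *adapted* if there is one filtration in which both $(x_k)_{k\in\mathbb N}$ and $(y_k)_{k\in\mathbb N}$ are Markov chains with their own transition kernels.

Put
$$\bar b_k=\frac{b(x_k,\tau_k^+)+b(x_k,\tau_k^-)}2,\qquad D_k=\frac{b(x_k,\tau_k^+)-b(x_k,\tau_k^-)}2 .$$
Then (2) gives
$$x_{k+1}=x_k+h\bar b_k+\sqrt{2h}\,\xi_k+Q_k,\qquad Q_k=\tfrac h2\big(b(x_{k+1/2},\tau_k^-)-b(x_k,\tau_k^-)\big).\tag{3}$$

**Lemma 2.3 (Half-step errors).** *Under A1–A3 and M$_2$, any sum of at most $K$ consecutive $Q_k$ has $L^2$ norm at most $Ch$.*

*Proof.* By A2 and Lemma 2.1, $\|Q_k\|^2\le Ch^3$. Given the past of the fine path, the mean of $Q_k$ is
$$\tfrac h2\,\mathbb E\big[\nabla U\big(x+\tfrac h2b(x,\tau)+\sqrt h\,\xi\big)-\nabla U(x)\big]\quad\text{at }x=x_k .$$
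Removing $\frac h2b(x,\tau)$ changes the expectation by at most $Ch(1+|x|)$. By A3, $|\mathbb E\nabla U(x+\sqrt h\xi)-\nabla U(x)|\le Ch$. Hence the conditional means contribute at most $CKh^2$ to the norm of the sum. The centred terms are orthogonal and contribute at most $C(Kh^3)^{1/2}$. ∎

### 2.3 Absorbing a sign into a Gaussian variable

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define
$$F_a(t)=\tfrac12\Phi(t-a)+\tfrac12\Phi(t+a),\qquad\Gamma_a=\Phi^{-1}\circ F_a,\qquad\psi_a(t)=\Gamma_a^{-1}(t)-t .$$
If $G$ is standard normal and $S$ is an independent fair sign, then $\Gamma_a(G+aS)$ is standard normal.

**Lemma 2.4.** *For $0<a\le2^{-1/2}$, the function $\psi_a$ is odd, $|\psi_a|\le a$, and $0\le\psi_a'\le a^2$.*

*Proof.* The first two claims follow from symmetry and from $\Phi(t-a)\le F_a(t)\le\Phi(t+a)$. The third is a one-dimensional case of Caffarelli's contraction theorem [1], which we check directly.

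The density $f=F_a'$ is proportional to $\varphi(t)\cosh(at)$, so $-1\le(\log f)''\le-c^2$ with $c=\sqrt{1-a^2}$. The functions $J=f\circ F_a^{-1}$ and $J_0=\varphi\circ\Phi^{-1}$ vanish at $0$ and $1$. They satisfy $-1\le JJ''\le-c^2$ and $J_0J_0''=-1$.

At a positive maximum of $J-J_0$ we would have $(J-J_0)''\ge1/J_0-1/J>0$. At a positive maximum of $cJ_0-J$ we would have $(cJ_0-J)''\ge c^2/J-c/J_0>0$. Both are impossible, so $c\le J/J_0\le1$. Since $\Gamma_a'=(J/J_0)\circ F_a$, we get $0\le\psi_a'\le1/c-1\le a^2$. ∎

## 3 Coupling minibatches with Gaussian increments

### 3.1 Description of the algorithm

A *window rule* chooses, as measurable functions of $(k,x_k,D_k)$, an integer $n_k\in\{1,\dots,K-k\}$ and an event
$$A_k\subseteq\{0<h|D_k|^2\le n_k\}.\tag{4}$$
The window of step $k$ is $I_k=\{k,\dots,k+n_k-1\}$. The following algorithm advances both paths by one unit of time. For longer intervals it is repeated with fresh random inputs.

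> **Algorithm 1.** The input is $(x_0,y_0)$.
>
> 1. For $0\le k<K$, draw independently $\tau_k^+,\tau_k^-,\eta_k,\xi_k'$ and a fair sign $S_k$. Run (1) with $\tau_k^c=\tau_k^{S_k}$.
> 2. Initialise an array by $Z_j=\eta_j$, $0\le j<K$.
> 3. For $k=0,\dots,K-1$:
>
>    (a) Compute $D_k$ and $n_k$. If $A_k$ occurs, put
>    $$u_k=\frac{D_k}{|D_k|},\quad a_k=|D_k|\sqrt{\frac h{2n_k}},\quad G_k=\frac1{\sqrt{n_k}}\sum_{j\in I_k}\langle u_k,Z_j\rangle,\quad G_k^+=\Gamma_{a_k}(G_k+a_kS_k),$$
>    and add $n_k^{-1/2}(G_k^+-G_k)u_k$ to each $Z_j$ with $j\in I_k$.
>
>    (b) Set $\xi_k=Z_k$ and perform the two half steps (2).
> 4. Return $(x_K,y_K)$.

The only additional gradient evaluation is $b(x_k,\tau_k^-)$. Step 3(a) also takes $\mathcal O(dn_k)$ arithmetic operations, two evaluations of $\Phi$ and one of $\Phi^{-1}$.

We allow a square integrable initial pair, independent of the variables drawn in step 1. The analysis uses the $\sigma$-fields
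$$\mathcal F_k=\sigma\big(x_0,y_0;\ \tau_j^\pm,\xi_j,\xi_j':j<k\big),\qquad\mathcal F_k^+=\mathcal F_k\vee\sigma(\tau_k^\pm),$$
$$\mathcal G_k=\sigma\big(x_0,y_0;\ \eta_0,\dots,\eta_{K-1};\ \tau_j^\pm,S_j,\xi_j':j<k\big).$$
We have $\mathcal F_k\subseteq\mathcal G_k$. Both $x_k$ and $y_k$ are $\mathcal G_k$-measurable, while $(\tau_k^\pm,S_k)$ is independent of $\mathcal G_k$. The quantities $D_k,n_k,A_k,u_k,a_k$ are $\mathcal F_k^+$-measurable.

**Lemma 3.1 (Exactness).** *The vector $\xi=(\xi_0,\dots,\xi_{K-1})$ is standard Gaussian and independent of $\mathcal T=\sigma(x_0,y_0;\ \tau_j^\pm,\xi_j':j<K)$. Both paths therefore have their exact SGLD laws. On $A_k$, the variable $G_k^+$ is standard normal given $\mathcal F_k^+$.*

*Proof.* We show by induction that the whole array $Z$ is standard Gaussian given $\mathcal T$. This holds initially. Suppose that it holds before step $k$, and condition on $\mathcal T$ and on $Z_0,\dots,Z_{k-1}$. These entries equal $\xi_0,\dots,\xi_{k-1}$, so $x_k,D_k,n_k$ and $A_k$ are now fixed.

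The remaining entries form a standard Gaussian vector, and $S_k$ is independent of it. On $A_k$, the variable $G_k$ is the coordinate of this vector along a fixed unit vector. Step 3(a) replaces that coordinate by $G_k^+$ and leaves the orthogonal component unchanged. Since $G_k^+$ is standard normal and independent of that component, the conditional law is preserved. The final array is $\xi$.

For the coarse path, the $\tau_k^{S_k}$ are independent copies of $\tau$ and are independent of $\eta$. ∎

The effect of step 3(a) can be read from the identity $G_k^+-G_k=a_kS_k-\psi_{a_k}(G_k^+)$. On $A_k$, the total displacement added to the fine path over the window is
$$V_k:=\sqrt{2hn_k}\,(G_k^+-G_k)u_k=hS_kD_k+R_k,\qquad R_k=-\sqrt{2hn_k}\,\psi_{a_k}(G_k^+)u_k.\tag{5}$$
Off $A_k$ we set $V_k=R_k=0$. Since $b(x_k,\tau_k^c)=\bar b_k+S_kD_k$, the term $hS_kD_k$ is exactly the minibatch discrepancy between the levels.

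### 3.2 General error analysis

Define
$$\rho=h\sum_{k<K}\mathbb E\Big[\Big(n_k|D_k|^2+\frac{|D_k|^4}{n_k}\Big)\mathbf 1_{A_k}+\frac{|D_k|^2}h\mathbf 1_{A_k^c}\Big],\qquad\delta=\max_{k\le K}\Big\|\sum_{i<k}Q_i\Big\|.\tag{6}$$
The three terms of $\rho$ account for the delay in absorbing a discrepancy, for the residual $R_k$, and for the discrepancies that are not absorbed.

**Theorem 3.2.** *Assume A1, A2, M$_2$ and $h\le m/(2L^2)$. Suppose that, for some constant $\kappa$,*
$$\mathbb E\big[|D_k|^2\mathbf 1_{A_k}\mid\mathcal G_k\big]\le\kappa^2\quad\text{for all }k.\tag{7}$$
*Then*
$$\|x_K-y_K\|\le e^{-m/4}\|x_0-y_0\|+\Big(1+\frac{2L}{\sqrt m}\Big)\Big(3(1+\kappa)^2h\sqrt\rho+\delta\Big).\tag{8}$$
*If $n_k\equiv1$, then (7) is not needed and (8) holds with $\kappa=0$.*

*Proof.* Let $e_k=x_k-y_k$ and
$$\Omega_k=\sum_{i<k}\big(\sqrt{2h}\,(\xi_i-\eta_i)-hS_iD_i+Q_i\big),\qquad f_k=e_k-\Omega_k .$$
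These variables are $\mathcal G_k$-measurable. By (1) and (3),
$$f_{k+1}=f_k+h\big(b(x_k,\tau_k^c)-b(y_k,\tau_k^c)\big).$$
Using A1, A2, Young's inequality and $|e_k|^2\ge\frac12|f_k|^2-|\Omega_k|^2$, we obtain
$$\begin{aligned}\mathbb E[|f_{k+1}|^2\mid\mathcal G_k]&\le|f_k|^2-2mh|e_k|^2+2Lh|e_k||\Omega_k|+L^2h^2|e_k|^2\\&\le|f_k|^2-mh|e_k|^2+\frac{2L^2}mh|\Omega_k|^2\\&\le\Big(1-\frac{mh}2\Big)|f_k|^2+\frac{3L^2}mh|\Omega_k|^2 .\end{aligned}$$
It follows that
$$\|e_K\|\le e^{-m/4}\|e_0\|+\frac{2L}{\sqrt m}\Big(h\sum_{k<K}\|\Omega_k\|^2\Big)^{1/2}+\|\Omega_K\|.\tag{9}$$

For $i<k$, let $w_{ik}=\min\{1,(k-i)/n_i\}\mathbf 1_{A_i}$ be the fraction of $V_i$ delivered before time $k$. By (5),
$$\Omega_k=\sum_{i<k}w_{ik}R_i-M_k+\sum_{i<k}Q_i,\qquad M_k=h\sum_{i<k}(1-w_{ik})S_iD_i .$$
For fixed $k$, the terms of $M_k$ are martingale differences for $(\mathcal G_i)$. Hence
$$\|M_k\|^2\le h^2\sum_{i<k}\mathbb E\big[|D_i|^2\big(\mathbf 1_{A_i^c}+\mathbf 1_{A_i}\mathbf 1_{\{k\in I_i\}}\big)\big].$$
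No window contains $K$, and $I_i$ has $n_i$ elements. Therefore both $\|M_K\|^2$ and $h\sum_{k<K}\|M_k\|^2$ are at most $h^2\rho$. Lemma 3.3 below bounds the sum of residuals by $2(1+\kappa)^2h\sqrt\rho$. Inserting these estimates in (9) gives (8). ∎

The residuals are not martingale differences, because windows overlap and later steps overwrite their entries. We handle this by comparing them with functions of the final array.

**Lemma 3.3 (Residuals).** *In either case of Theorem 3.2, for any $\mathcal F_i^+$-measurable weights $w_i\in[0,1]$,*
$$\Big\|\sum_{i<K}w_iR_i\Big\|\le2(1+\kappa)^2h\sqrt\rho .$$

*Proof.* On $A_i$ put
$$\widetilde G_i=\frac1{\sqrt{n_i}}\sum_{j\in I_i}\langle u_i,\xi_j\rangle,\qquad\widetilde R_i=-\sqrt{2hn_i}\,\psi_{a_i}(\widetilde G_i)u_i,\qquad\lambda_i=\frac{h^{3/2}|D_i|^2}{\sqrt{2n_i}} .$$
Off $A_i$, set these variables and $G_i^+$ equal to zero. By (4), $a_i^2\le1/2$ on $A_i$, so Lemma 2.4 gives
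$$|V_i|\le2h|D_i|\mathbf 1_{A_i},\quad|R_i|\le\lambda_i|G_i^+|,\quad|\widetilde R_i|\le\lambda_i|\widetilde G_i|,\quad|R_i-\widetilde R_i|\le\lambda_i|G_i^+-\widetilde G_i|.\tag{10}$$
Also $\sum_i\mathbb E\lambda_i^2\le h^2\rho/2$. Under (7), $\mathbb E[\lambda_j\mid\mathcal G_j]\le h^{3/2}\kappa^2$, and the same bound holds given $\mathcal F_j$.

*Step 1: the sum of the $\widetilde R_i$.* By Lemma 3.1, on $A_i$ the variable $\widetilde G_i$ is standard normal given $\mathcal F_i^+$. Since $\psi_a$ is odd, $\mathbb E[\widetilde R_i\mid\mathcal F_i^+]=0$. By (10), $\|\widetilde R_i\|\le\|\lambda_i\|$.

Let $i<j$. The variable $w_i\widetilde R_i\mathbf 1_{\{j\notin I_i\}}$ is $\mathcal F_j$-measurable, so it is orthogonal to $w_j\widetilde R_j$. If $n_k\equiv1$, then $R_i=\widetilde R_i$ and all terms are orthogonal, which proves the lemma in that case.

Now assume (7). The pair $\tau_j^\pm$ is independent of $\mathcal F_j\vee\sigma(\xi)$. Thus the conditional Cauchy–Schwarz inequality gives
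$$\mathbb E\big[|\widetilde G_i||\widetilde G_j|\mid\mathcal F_j^+\big]\le\mathbb E\big[\widetilde G_i^2\mid\mathcal F_j\big]^{1/2}.$$
Given $\mathcal F_i^+$, the right side has mean at most $1$. Conditioning successively on $\mathcal F_j^+$, $\mathcal F_j$ and $\mathcal F_i^+$, we find
$$\mathbb E\big[|\widetilde R_i||\widetilde R_j|\mathbf 1_{\{j\in I_i\}}\big]\le h^{3/2}\kappa^2\,\mathbb E\big[\lambda_i\mathbf 1_{\{j\in I_i\}}\big].$$
Since $n_i\lambda_i\le h^{3/2}n_i|D_i|^2\mathbf 1_{A_i}$, summation yields
$$\Big\|\sum_iw_i\widetilde R_i\Big\|^2\le\big(\tfrac12+2\kappa^2\big)h^2\rho.\tag{11}$$

*Step 2: the effect of overwriting.* Fix $i$ and work on $A_i$. Immediately after step $i$, the normalised sum over $I_i$ in the direction $u_i$ equals $G_i^+$. Hence
$$\widetilde G_i-G_i^+=\frac1{\sqrt{2hn_i}}\sum_{j\in I_i,\,j>i}\langle u_i,Y_j\rangle,\qquad Y_j=\frac{|I_i\cap I_j|}{n_j}V_j .$$
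Here $Y_j$ is $\mathcal G_{j+1}$-measurable and $I_i$ is known at time $i+1$. Split $Y_j$ into $\bar Y_j=\mathbb E[Y_j\mid\mathcal G_j]$ and a martingale difference. By (7) and (10), the sum of the martingale differences has second moment at most $4n_ih^2\kappa^2$ given $\mathcal F_i^+$.

The term $hS_jD_j$ in (5) contributes nothing to $\bar Y_j$, because $S_j$ is independent of $\mathcal G_j\vee\sigma(\tau_j^\pm)$. Consequently
$$|\bar Y_j|^2\le\mathbb E\big[\lambda_j|G_j^+|\mid\mathcal G_j\big]^2\le h^{3/2}\kappa^2\,\mathbb E\big[\lambda_j(G_j^+)^2\mid\mathcal G_j\big].$$
The field $\mathcal F_i^+$ is contained in both $\mathcal G_j$ and $\mathcal F_j^+$. The last assertion of Lemma 3.1 therefore gives
$$\mathbb E\big[|\bar Y_j|^2\mid\mathcal F_i^+\big]\le h^{3/2}\kappa^2\,\mathbb E[\lambda_j\mid\mathcal F_i^+]\le h^3\kappa^4 .$$
By Minkowski's inequality and $n_ih\le1$,
$$\mathbb E\big[|\widetilde G_i-G_i^+|^2\mid\mathcal F_i^+\big]^{1/2}\le\frac{2\sqrt{n_i}\,h\kappa+n_ih^{3/2}\kappa^2}{\sqrt{2hn_i}}\le\sqrt{h/2}\,(2\kappa+\kappa^2).$$
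With (10) and the Cauchy–Schwarz inequality, this shows that
$$\sum_i\|R_i-\widetilde R_i\|\le\sqrt{h/2}\,(2\kappa+\kappa^2)\Big(K\sum_i\mathbb E\lambda_i^2\Big)^{1/2}\le\big(\kappa+\tfrac12\kappa^2\big)h\sqrt\rho .$$
Adding the square root of (11) completes the proof. ∎

## 4 Examples of window rules

In this section $x(T)$ and $y(T)$ are the positions after $T$ calls of Algorithm 1, the fine path having had an arbitrary head start. Assume A1–A3 and M$_2$, and let $\bar\rho$ bound $\rho$ in every call. Lemmas 2.1 and 2.3 apply to the fine path by Lemma 3.1. Iterating (8) gives
$$\mathbb E|x(T)-y(T)|^2\le C\big(e^{-mT/2}+h^2+(1+\kappa)^4h^2\bar\rho\big).\tag{12}$$
The choice $A_k=\emptyset$ is synchronous and has $\bar\rho\le C/h$, which recovers $\beta=1$. In the next two theorems we take equality in (4). The last two terms in (6) then add up to $\min(|D_k|^4/n_k,|D_k|^2/h)$.

### 4.1 Windows of one step

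**Theorem 4.1.** *Assume A1–A3 and M$_p$, and take $n_k\equiv1$. Then the coupling is adapted and*
$$\mathbb E|x(T)-y(T)|^2\le C\big(e^{-mT/2}+h^{\min(2,p/2)}\big).$$

*Proof.* Step $k$ uses only the current positions and the fresh inputs with index $k$. By the proof of Lemma 3.1, it couples the two transition kernels, so the coupling is adapted.

We may assume $p\le4$. By M$_p$ and Lemma 2.1, $\mathbb E|D_k|^p\le C$. Since $\min(t^4,t^2/h)\le h^{p/2-2}t^p$, we have $\bar\rho\le Ch^{p/2-2}$. Now apply (12) with $\kappa=0$. ∎

### 4.2 Windows that look ahead

The terms $n_k|D_k|^2$ and $|D_k|^4/n_k$ in (6) balance when $n_k\approx|D_k|$. Both are then of order $|D_k|^3$, which explains the role of the third moment. We take
$$n_k=\min\{\lfloor|D_k|\rfloor+1,\ K-k\}.\tag{13}$$
As $\mathbb En_k\le1+\mathbb E|D_k|$, the expected work per step remains bounded.

**Theorem 4.2.** *Assume A1–A3 and M$_p^*$, and use the windows (13). Then*
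$$\mathbb E|x(T)-y(T)|^2\le C\big(e^{-mT/2}+h^{\min(2,p-1)}\big).$$

*Proof.* We may assume $p\le3$. By Minkowski's inequality, $\mathbb E[|D_k|^p\mid\mathcal G_k]\le\sigma^p$, so (7) holds with $\kappa=\sigma$. Write $t=|D_k|$ and $l=K-k$. Since $t^2\min(t,1/h)\le h^{p-3}t^p$, we have
$$n_kt^2\le t^2+h^{p-3}t^p .$$
Since $n_k\ge\min(t,l)$, we also have
$$\min\Big(\frac{t^4}{n_k},\frac{t^2}h\Big)\le t^2\min\Big(t,\frac1h\Big)+t^2\min\Big(\frac{t^2}l,\frac1h\Big)\le h^{p-3}t^p\big(1+(lh)^{-(p-2)/2}\big).$$
Finally, $h\sum_{l=1}^K(lh)^{-1/2}\le2$. Hence
$$\rho\le\sigma^2+4\sigma^ph^{p-3},\tag{14}$$
and (12) gives the result. ∎

**Remark 4.3.** If M$_p^*$ is weakened to M$_p$, the bound holds with an extra factor $|\log h|^4$ on the second term, after one change to the rule. Put $r=\log(1/h)$ and intersect $A_k$ with $\{|x_k|\le r\}$. Then (7) holds with $\kappa=\sigma(1+r)$. The proof above and Lemma 2.1 give
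$$\rho\le Ch^{\min(0,p-3)}+Ch^{-1}\max_k\mathbb E\big[|x_k|^2;\,|x_k|>r\big].$$
To bound the last term, let $X$ be the fine scheme with exact gradients, started at $x_*$ and driven by the same Gaussian increments as $x$. In each half step, $\mathbb E|x-X|^2$ contracts by the factor $1-mh/2$ and increases by at most $Ch^2$. Thus $\mathbb E|x_k-X_k|^2\le Ch$.

By the same contraction, $X_k$ is a $C$-Lipschitz function of standard Gaussian variables. Its mean is bounded, so it has uniform Gaussian tails. Therefore
$$\mathbb E\big[|x_k|^2;\,|x_k|>r\big]\le4\,\mathbb E|x_k-X_k|^2+4\,\mathbb E\big[|X_k|^2;\,|X_k|>r/2\big]\le Ch,$$
and (12) proves the claim.

## 5 Consequences for SGLD

### 5.1 Complexity of MLMC

Let $h_\ell=2^{-\ell}h_0$, where $h_0\le h_*$ and $1/h_0\in\mathbb N$. Let $T_\ell=(\ell+1)\lceil4m^{-1}\log2\rceil$. Write $\nu_\ell$ for the law at time $T_\ell$ of SGLD with step $h_\ell$.

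On level $0$, let $\Delta_0=g(x)$ with $x\sim\nu_0$. On level $\ell\ge1$, run the fine path alone for time $T_\ell-T_{\ell-1}$, call Algorithm 1 $T_{\ell-1}$ times with $h=h_{\ell-1}$, and set $\Delta_\ell=g(x)-g(y)$. The MLMC estimator is the sum over $\ell\le\ell_*$ of averages of $N_\ell$ independent copies of $\Delta_\ell$.

**Corollary 5.1.** *Assume A1–A3 and M$_p$ for some $p>2$, and let $g$ be Lipschitz. With $n_k\equiv1$, the estimator reaches root mean square error $\mathcal O(\varepsilon)$ at expected cost $\mathcal O(\varepsilon^{-2})$. Under M$_p^*$, the same holds with the windows (13).*

*Proof.* Theorems 4.1 and 4.2 give some $\beta\in(1,2]$ such that $\operatorname{Var}\Delta_\ell$ and $\mathcal W_2(\nu_\ell,\nu_{\ell-1})^2$ are at most $C2^{-\beta\ell}$. By Lemma 2.1, the gradient noise has bounded variance along the chain. The standard bound $\mathcal W_2(\nu_\ell,\pi)\le C(e^{-mT_\ell}+h_\ell^{1/2})$ of [3] thus shows that $\nu_\ell\to\pi$. Summing over the remaining levels, the bias at level $\ell$ is at most $C2^{-\beta\ell/2}$.

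Choose $2^{-\beta\ell_*/2}\asymp\varepsilon$ and $N_\ell=\lceil\varepsilon^{-2}2^{-(\beta+1)\ell/2}\rceil$. The mean square error is $\mathcal O(\varepsilon^2)$. The expected cost is at most
$$C\sum_{\ell\le\ell_*}N_\ell(\ell+1)2^\ell\le C\big(\varepsilon^{-2}+\varepsilon^{-2/\beta}|\log\varepsilon|\big)=\mathcal O(\varepsilon^{-2}).\qquad∎$$

### 5.2 Bias of the invariant measure

For $h\le m/(2L^2)$, two copies of (1) with the same inputs contract in mean square by the factor $1-mh$. Hence SGLD has a unique invariant law $\pi_h$ with finite second moment. Let $\bar\pi_h$ be the corresponding law for exact gradients. The next result does not use A3.

**Theorem 5.2.** *Assume A1, A2 and M$_p^*$ with $2\le p\le3$. For $h\le\min(1,m/(2L^2))$,*
$$\mathcal W_2(\pi_h,\bar\pi_h)\le C\,h^{(p-1)/2},$$
*where $C$ depends only on $m$, $L$ and $\sigma$.*

*Proof.* Multiplying the chain by $c$ replaces $(h,m,L,\sigma)$ by $(c^2h,m/c^2,L/c^2,\sigma/c)$. Choosing $c^2\in[1/2,1]$, we may assume that $1/h$ is an integer.

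Let $b_j$ be the average of $2^j$ independent copies of $b$, and let $\pi_{h,j}$ be the invariant law of (1) with this estimator. It satisfies A2 with the same $L$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, it satisfies M$_p^*$ with $\sigma_j\le\sigma\min(1,C2^{-j/2})$, where $C$ is absolute.

Apply Algorithm 1 to $b_j$ with the windows (13), but replace the two half steps by the single step (3) with $Q_k=0$. The path $x$ is then SGLD with step $h$ and estimator $b_{j+1}$. The proofs in Section 3 use only (3) and the $\mathcal F_k$-measurability of $x_k$. So (8) holds with $\delta=0$ and $\kappa=\sigma$, and (14) holds with $\sigma_j$.

Start both paths in their invariant laws and iterate (8). In the limit we obtain
$$\mathcal W_2(\pi_{h,j},\pi_{h,j+1})\le Ch\big(\sigma_j^2+4\sigma_j^ph^{p-3}\big)^{1/2}\le C2^{-j/2}h^{(p-1)/2}.$$
Sharing the Gaussian increments with the exact gradient scheme gives $\mathcal W_2(\pi_{h,j},\bar\pi_h)^2\le h\sigma_j^2/m$, which tends to zero. Summation over $j$ proves the theorem. ∎

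When A1 holds and $\nabla U$ is $L$-Lipschitz, one has $\sqrt m\,\mathcal W_2(\bar\pi_h,\pi)\le12Lh\sqrt d$ for sufficiently small $h$. This is the noiseless case of [16, Theorem 1]; see also [17]. Thus, under the assumptions of Theorem 5.2,
$$\mathcal W_2(\pi_h,\pi)\le12L\sqrt{d/m}\;h+C(m,L,\sigma)\,h^{(p-1)/2}.\tag{15}$$
In particular, a bounded third moment gives a bias of order $h$. We do not claim that the dependence of $C$ on $\sigma$ is sharp.

## 6 Optimality for the Ornstein–Uhlenbeck process

Let $d=1$, $x_*=0$ and $b(x,\tau)=-x+\tau$, where $\tau$ is centred with variance $v\in(0,\infty)$. Conditions A1–A3 hold. We say that $\tau$ has *tail index* $q>2$ if
$$\mathbb P(\tau>t)=\mathbb P(\tau<-t)=\tfrac12t^{-q},\qquad t\ge1 .$$
In that case M$_p^*$ holds for every $p\in[2,q)$.

Put $r=\log(1/h)$. Let $x$ and $y$ be the fine and coarse positions after a common running time $T\ge r$, with any head start. Both are centred, so $\mathbb E|x-y|^2$ is the MLMC variance for $g(x)=x$.

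**Theorem 6.1.** *The following bounds hold as $h\to0$, uniformly in $T$, the head start and the coupling. The constant $c>0$ depends only on $q$.*

1. *For every law of $\tau$, every synchronous coupling satisfies*
$$\mathbb E|x-y|^2\ge\big((\sqrt2-1)^2+o(1)\big)\,vh/4 .$$
2. *If $\tau$ has tail index $q$, every coupling satisfies*
$$\mathbb E|x-y|^2\ge c\,(h^2+h^{q-1}r^{2-q}).$$
3. *If $\tau$ has tail index $q$, every adapted coupling satisfies*
$$\mathbb E|x-y|^2\ge c\,(h^2+h^{q/2}r^{2-q}).$$

We need a version of the classical principle that a large value of a heavy-tailed sum comes from a single term [13, 14].

**Lemma 6.2.** *For each $h$, let $X=G+\sum_jc_j\tau_j$ be a sum of independent terms. Here $G$ is centred Gaussian with variance at most $2$, the $\tau_j$ have tail index $q$, $c_j\ge0$ and $\sum_jc_j^2\le1$. Suppose that $\Lambda_X=\sum_jc_j^q$ lies between two fixed positive powers of $h$. Then, for each fixed $t>0$,*
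$$\mathbb P(X>tr)=\big(\tfrac12+o(1)\big)\Lambda_X(tr)^{-q}.\tag{16}$$
*If $Y$ is another such variable and $\Lambda_X\le\Lambda_Y/2$, then every coupling satisfies $\mathbb E|X-Y|^2\ge c\Lambda_Yr^{2-q}$ for small $h$.*

*Proof.* Call $j$ large if $|c_j\tau_j|>1$, an event of probability $c_j^q$. Let $B$ be $X$ with its large terms deleted. The truncated terms are independent, symmetric and bounded by $1$. Hence $\mathbb Ee^{\theta B}\le\exp(\theta^2+v\cosh\theta)$ for every $\theta$. For fixed $\gamma\in(0,t)$, it follows that $\mathbb P(|B|>\gamma r)$ decays faster than every power of $h$. The same holds, uniformly, with any one term omitted.

Two or more indices are large with probability at most $\Lambda_X^2$. Thus
$$\mathbb P(X>tr)\le\tfrac12\Lambda_X((t-\gamma)r)^{-q}+o(\Lambda_Xr^{-q}).$$
Conversely, consider for each $j$ the event that $c_j\tau_j>(t+\gamma)r$, no other index is large, and the rest of the sum is at least $-\gamma r$. These events are disjoint and imply $X>tr$. By independence, their total probability is $(\frac12-o(1))\Lambda_X((t+\gamma)r)^{-q}$. Letting $\gamma\to0$ proves (16).

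Now choose $t>1$ with $t^{-q}=3/4$. Then
$$\mathbb P\big(Y-X>(t-1)r\big)\ge\mathbb P(Y>tr)-\mathbb P(X>r)\ge\big(\tfrac18-o(1)\big)\Lambda_Yr^{-q},$$
which gives the second claim. ∎

*Proof of Theorem 6.1.* Define the innovations
$$X_k=h^{-1/2}\big(x_{k+1}-(1-h/2)^2x_k\big),\qquad Y_k=h^{-1/2}\big(y_{k+1}-(1-h)y_k\big).$$
The difference $e_k=x_k-y_k$ satisfies
$$e_{k+1}=(1-h)e_k+\tfrac14h^2x_k+\sqrt h\,(X_k-Y_k).\tag{17}$$

(1) By linearity, split $x=x^G+x^\tau$ and $y=y^G+y^\tau$ into their Gaussian and minibatch parts. Summing geometric series gives $\|y^\tau\|^2\sim vh/2$ and $\|x^\tau\|^2\sim vh/4$.

For a synchronous coupling, the Gaussian parts satisfy (17) with last term $-(h/2)^{3/2}(\xi_k+\xi_k')$. Since $e^{-T}\le h$, this gives $\|x^G-y^G\|=\mathcal O(h)$. The claim follows from $\|x-y\|\ge\|y^\tau\|-\|x^\tau\|-\|x^G-y^G\|$.

(2) A direct calculation gives
$$\|y\|^2=1+\tfrac12(1+v)h+\mathcal O(h^2),\qquad\|x\|^2=1+\tfrac14(1+v)h+\mathcal O(h^2).$$
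Hence $\|x-y\|\ge ch$. Both variables have the form in Lemma 6.2, with coefficients $h(1-h)^j$ for $y$ and $\frac h2(1-\frac h2)^j$ for $x$. So $\Lambda_y\sim h^{q-1}/q$ and $\Lambda_x/\Lambda_y\to2^{1-q}<1/2$. The lemma gives the second term of the bound.

(3) For $q\ge4$ the claim follows from part (2), so let $q<4$. Lemma 6.2 applies to the innovations, with $\Lambda_{Y_k}=h^{q/2}$ and $\Lambda_{X_k}\le2^{1-q}h^{q/2}$. Therefore $\|X_k-Y_k\|^2\ge ch^{q/2}r^{2-q}$ for every $k$.

In an adapted coupling, the $X_k-Y_k$ are martingale differences in the common filtration. Iterate (17) over the last $K$ steps. The terms $h^2x_k/4$ contribute $\mathcal O(h)$ in norm, the remaining terms are orthogonal, and $(1-h)^K\ge1/4$. We obtain
$$\|x-y\|\ge c\,h^{q/4}r^{1-q/2}-\mathcal O(h).$$
The first term dominates because $q<4$. ∎

Taking $q>p$ arbitrarily close to $p$ shows that the exponents in Theorems 4.1 and 4.2 are optimal in their respective classes. Together with part (1), this establishes the table in the introduction. For a fixed noise with tail index $q\in(2,4)$, the windows (13) give a strictly better exponent than every adapted coupling.

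**Remark 6.3.** Lemma 6.2 allows infinite sums, so (16) applies to $\pi_h$. Comparing $\pi_h((2r,\infty))$ with the Gaussian tail $\pi((r,\infty))$ gives $\mathcal W_2(\pi_h,\pi)^2\ge ch^{q-1}r^{2-q}$. Thus the exponent in (15) is sharp, and no moment of order below three guarantees a bias of order $h$. This differs from the bias for a fixed smooth test function, which is studied in [18].

**Remark 6.4.** Part (1) also limits what can be gained in the problem left open in [7]. Let $\tau$ be a minibatch average, sampled with replacement. For the union and stratified couplings of [7], the variable $\tau_k^c-\frac12(\tau_k^++\tau_k^-)$ has variance $v/2$, so (17) gives $\mathbb E|x-y|^2\sim vh/4$. In this model, no coupling of the minibatches alone improves on them by more than the factor $(\sqrt2+1)^2\approx5.83$.
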